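# Rate-Optimal Matrix-Variate Regression in Polynomial Time for Every Design, When One Coefficient Matrix Is Well Conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression $Y=\beta_1X\beta_2^T+\varepsilon$ of an $r\times m$ response on a $p_1\times p_2$ predictor has only $d=rp_1+mp_2$ coefficients, but fitting it is a non-convex problem. We show that one semidefinite program attains total squared error of order $\kappa^2\sigma^2d$ for every fixed design and every sample size. Here the errors are sub-Gaussian with scale $\sigma$, $\beta_1$ has full column rank and condition number $\kappa$, and $\beta_2$ is arbitrary. For bounded $\kappa$ this is the minimax order at every design that locally identifies the model. Under misspecification the bound is an oracle inequality with leading constant one. Under further sample size or information conditions, the method predicts at new predictors, leads to the global least squares fit, and adapts to an unknown Kronecker covariance of normal errors. Assuming a hardness conjecture, for which we give low-degree evidence, a power of $\kappa$ is unavoidable in polynomial time.

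**Key Words:** Envelope; Grothendieck inequality; matrix-valued response; oracle inequality; semidefinite programming.

## 1 Introduction

Many studies record one matrix on each unit and seek to explain it by another. For such data, Ding and Cook (2018) proposed the bilinear model

$$Y_i=\mu+\beta_1X_i\beta_2^T+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $Y_i\in\mathbb R^{r\times m}$, $X_i\in\mathbb R^{p_1\times p_2}$ and $\mathrm{cov}\{\mathrm{vec}(\varepsilon_i)\}=\Sigma_2\otimes\Sigma_1$. It replaces the $rmp_1p_2$ coefficients of the vectorized regression by $d=rp_1+mp_2$, and is intended for use even when $n<p_1p_2$. The predictors are non-stochastic and otherwise unrestricted. This generality matters, since the entries of a real matrix predictor can be strongly collinear, with no separable structure.

The parsimony is statistically real. An exact least squares fit has total squared error of order $\sigma^2d$ for every design; see Lemma 1 below, and Law et al. (2021) for a nearly optimal bound of this kind in trace regression. The difficulty is computational. With a scalar response, least squares includes weighted rank-one approximation, which is NP-hard (Gillis and Glineur, 2011). The usual alternating algorithm is guaranteed only to reach a stationary point, a concern raised by Chen and Tang (2024).

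The guarantees that we know for computable estimators restrict either the dimensions or the design. Ding and Cook (2018) and Chen et al. (2021) hold the dimensions fixed. Chen and Tang (2024) factor the ordinary least squares estimator, which requires $n\ge p_1p_2$. Zhang et al. (2025) analyze a gradient method under curvature conditions on the design. Fast rates for nuclear norm methods also rest on such conditions (Negahban and Wainwright, 2011). In sparse regression there is evidence that polynomial-time methods cannot do without them (Zhang et al., 2014).

In this article we show that a matrix response can remove the need for any condition on the design. It suffices that one coefficient matrix, say $\beta_1$, has full column rank and a bounded condition number $\kappa$. This requires $r\ge p_1$.

1. With sub-Gaussian errors, a convex program attains error of order $\kappa^2\sigma^2d$ for every design and every $n$. There is no logarithmic factor and no signal strength condition, and the model may be misspecified (Theorem 1).
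2. If the model holds and the predictors are independent normal matrices with any common covariance, then $n$ of order $p_1+p_2$ suffices for prediction error of order $\kappa^4\sigma^2d/n$ at a new predictor (Theorem 2).
3. If the model holds and the information about $\beta_1$ is large enough, the program supplies a starting value from which the alternating least squares algorithm converges to the global optimum (Theorem 3).
4. With normal errors and enough observations, the rate $d$ is attained in the metric of the unknown $\Sigma_2\otimes\Sigma_1$. Here $\Sigma_1$ must be well conditioned on the row envelope only, and $\Sigma_2$ is arbitrary. When all dimensions equal $p$, it suffices that $n$ be of order $p$ (Theorem 4).

Several ingredients come from earlier work. Inverting one factor to make a bilinear equation linear is familiar in blind calibration (Balzano and Nowak, 2007; Ling and Strohmer, 2018). The noise bounds of Ling and Strohmer concern particular random designs and, as they note, are not optimal. Guédon and Vershynin (2016) used Grothendieck's inequality to transfer noise bounds to a semidefinite relaxation. Naor et al. (2014) made its noncommutative version algorithmic, obtaining constant-factor approximations for Procrustes problems. Applied directly, these ideas give error bounds that grow with the size of the signal. Our new device is constraint (2.3) below, which ties the relaxation to every possible mean at once and allows the Grothendieck inequality to be applied locally.

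Section 2 introduces the estimator and Section 3 gives its properties. Section 4 treats unknown covariance matrices, and Section 5 examines the role of the condition number. All proofs are in the Supplement.

## 2 Matrix-variate regression

### 2.1 Model formulation

Replacing the observations by $n-1$ orthonormal contrasts removes $\mu$ from (1.1), so we take $\mu=0$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_s$ for the spectral norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $\dagger$ for the Moore–Penrose inverse. For a matrix $A$ with $p$ columns, let $\kappa(A)=\sigma_1(A)/\sigma_p(A)$, with $\kappa(A)=\infty$ if its rank is below $p$. The letter $C$ denotes absolute constants.

Place the observations side by side, so that $Y=(Y_1,\dots,Y_n)$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ lie in $\mathbb R^{r\times nm}$. For $B\in\mathbb R^{m\times p_2}$ let $F(B)=(X_1B^T,\dots,X_nB^T)$, and let $\mathcal F$ be the linear space of these matrices. The means allowed by the model form the cone

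$$\mathcal M=\{AF:\ A\in\mathbb R^{r\times p_1},\ F\in\mathcal F\}.$$

We write $Y=M+\varepsilon$, where $M=\beta_1F(\beta_2)$ if the model holds and $M$ is arbitrary otherwise. Until Section 4, the only assumption on the errors is

$$\mathrm E\exp\langle U,\varepsilon\rangle\le\exp(\sigma^2\|U\|^2/2)\qquad\text{for all }U\in\mathbb R^{r\times nm}.\tag{2.1}$$

For centered normal errors with any covariance, (2.1) holds with $\sigma^2$ equal to the largest eigenvalue.

### 2.2 Model estimation

Consider a fit $W=AF$, scaled so that $\sigma_{p_1}(A)=1$, and put $G=A^\dagger$. Then $F-GN=G(W-N)$, and hence $\|F-GN\|\le\|W-N\|$, for every matrix $N$. We keep this inequality and drop the requirement that the fit be a single product.

A *relaxed fit* consists of numbers $\tau,v\ge0$ and finitely many triples $(A_s,G_s,B_s)$, with $A_s\in\mathbb R^{r\times p_1}$, $G_s\in\mathbb R^{p_1\times r}$ and $B_s\in\mathbb R^{m\times p_2}$. Writing $F_s=F(B_s)$ and $W=\sum_sA_sF_s$, we require

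$$\sum_sA_sA_s^T\preceq\tau I_r,\qquad\sum_sA_s^TA_s\preceq\tau I_{p_1},\tag{2.2}$$

$$\sum_s\|F_s-G_sN\|^2\le\|W-N\|^2+v\qquad\text{for all }N\in\mathbb R^{r\times nm}.\tag{2.3}$$

Every $AF\in\mathcal M$ with $\kappa(A)<\infty$ is thus a relaxed fit, with one triple, $v=0$ and $\tau=\kappa(A)^2$. Given $\lambda>0$, our estimator is any relaxed fit that minimizes

$$\Phi=\|Y-W\|^2+v/2+\lambda\tau\tag{2.4}$$

to within $\lambda/4$. We denote its fitted values by $\hat W$ and its prediction rule by $\hat f(X)=\sum_sA_sXB_s^T$. This rule is linear in $X$ but need not have the form (1.1). The weight $1/2$ on $v$ follows the idea of Q-aggregation (Dai et al., 2012).

We also use a *constrained version*, which fixes $\tau=\bar\kappa^2$ for a given $\bar\kappa\ge1$ and sets $\lambda=0$. It requires no knowledge of $\sigma$.

### 2.3 Computation

Let $z_s$ stack the entries of $A_s$ and $G_s$ and the coordinates of $F_s$ in an orthonormal basis of $\mathcal F$. Put $\Gamma=\sum_sz_sz_s^T$ and $h=v+\|W\|^2$. The matrix $\Gamma$ has order at most $2rp_1+mp_2$. Every positive semidefinite $\Gamma$ arises in this way, from no more triples than its order.

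The fit $W$ and the sums in (2.2) are linear in $\Gamma$. Condition (2.3) says that a quadratic polynomial in $N$, with coefficients affine in $(\Gamma,h)$, is nonnegative. This is one linear matrix inequality, and taking $N=W$ shows that it implies $v\ge0$. Finally,

$$\Phi=\|Y\|^2-2\langle Y,W\rangle+\|W\|^2/2+h/2+\lambda\tau$$

is convex. So (2.4) is a semidefinite program in $(\Gamma,h,\tau)$.

The constraints imply $\sum\|A_s\|^2\le p_1\tau$, $\sum G_s^TG_s\preceq I$ and $\sum\|F_s\|^2\le h$. The sublevel sets of $\Phi$ are therefore compact, with explicit bounds. A small multiple of the identity is a strictly feasible $\Gamma$ for given $h,\tau>0$. The ellipsoid method thus reaches the required accuracy in time polynomial in the dimensions and in $\log(2+\|Y\|^2/\lambda)$.

## 3 Theoretical properties

The errors enter our analysis only through

$$\omega(\varepsilon)=\sup\{\langle\varepsilon,\Delta\rangle:\ \Delta\in\mathcal M+\mathcal M,\ \|\Delta\|\le1\}.$$

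This quantity also governs exact least squares. If $M\in\mathcal M$, any $W\in\mathcal M$ with $\|Y-W\|\le\|Y-M\|$ satisfies $\|W-M\|\le2\omega(\varepsilon)$. Our main result says that the convex program obeys the same bound up to a multiple of the condition number.

**Theorem 1.** *Let $n\ge1$, and let the predictors $X_1,\dots,X_n$ and the mean $M$ be arbitrary.*

*(a) For every $\varepsilon$ with $160\,\omega(\varepsilon)^2\le\lambda$,*

$$\|\hat W-M\|^2\le\inf_{A,B}\big\{\|AF(B)-M\|^2+2\lambda\,\kappa(A)^2\big\}.\tag{3.1}$$

*(b) For every $\varepsilon$, the constrained version solved to within $\alpha$ satisfies*

$$\|\hat W-M\|^2\le\inf_{\kappa(A)\le\bar\kappa,\;B}\|AF(B)-M\|^2+64\,\bar\kappa^2\omega(\varepsilon)^2+2\alpha.$$

*(c) There is an absolute constant $C_0$ such that, under (2.1), $160\,\omega(\varepsilon)^2\le C_0\sigma^2(d+t)$ with probability at least $1-e^{-t}$, for each $t>0$.*

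The proof is in Supplement A. For the rest of this section take $\lambda=C_0\sigma^2(d+t)$. If (1.1) holds, then with probability at least $1-e^{-t}$,

$$\sum_{i=1}^n\|\hat f(X_i)-\beta_1X_i\beta_2^T\|^2\le2C_0\,\kappa(\beta_1)^2\sigma^2(rp_1+mp_2+t).\tag{3.2}$$

The value of $\kappa(\beta_1)$ need not be known. If $\beta_2$ is the well-conditioned factor, one transposes the data.

The order $\sigma^2d$ cannot be improved. Suppose that $r\ge p_1$, that the error entries are independent $N(0,\sigma^2)$, and that the design locally identifies the model. By this we mean that the differential of $(A,B)\mapsto AF(B)$ has rank $d-1$ somewhere. It then has this rank generically, so the means with $\kappa(A)<2$ contain a smooth manifold of dimension $d-1$. These means form a cone, so their minimax risk is proportional to $\sigma^2$. Letting $\sigma\to0$ in the local asymptotic minimax theorem shows that it is at least $\sigma^2(d-1)$.

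Inequality (3.1) remains informative when $r\ge p_1$ and $\beta_1$ is rank deficient. Raising the small singular values of $\beta_1$ to a common level and optimizing that level gives the slower bound $2\lambda+3\lambda^{1/2}\|\beta_1\|_s\|F(\beta_2)\|$.

The proof uses only that $\mathcal F$ is a linear space, with $d=rp_1+\dim\mathcal F$. Theorem 1 therefore covers reduced-rank regression with homogeneous linear restrictions on the right factor. It also covers the multi-term model $\sum_k\beta_{1k}X\beta_{2k}^T$ of Chen and Tang (2024), with the concatenated matrix $(\beta_{11},\beta_{12},\dots)$ in the role of $\beta_1$.

We next consider prediction at a new unit $X_0$. Let $\mathrm E_0$ denote expectation over $X_0$ alone.

**Theorem 2.** *Let (1.1) hold with $\mu=0$, and let (2.1) hold given the predictors. Suppose that $X_0,X_1,\dots,X_n$ are independent copies of a matrix $X$ such that*

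$$\mathrm E\langle X,U\rangle^4\le\psi\,\{\mathrm E\langle X,U\rangle^2\}^2<\infty$$

*for all $U$ of rank at most two. If $n\ge C\psi^2(p_1+p_2+t)$, then with probability at least $1-2e^{-t}$,*

$$\mathrm E_0\|\hat f(X_0)-\beta_1X_0\beta_2^T\|^2\le C\psi\,\kappa(\beta_1)^4\,\frac{\sigma^2(d+t)}n.$$

The proof is in Supplement B. Every normal distribution satisfies the moment condition with $\psi=3$. The covariance of $\mathrm{vec}(X)$ may be unknown, non-separable and singular.

Although $\hat f$ is a sum of products, it leads to the least squares fit within $\mathcal M$ when the data carry enough information. Let $p_1\ge2$, and for $F\in\mathcal F$ define

$$\gamma(F)=\min\{\|HF-F'\|:\ H\in\mathbb R^{p_1\times p_1},\ \mathrm{tr}(H)=0,\ \|H\|=1,\ F'\in\mathcal F\}.$$

Scale the true coefficients so that $\sigma_{p_1}(\beta_1)=1$, and put $\gamma=\gamma\{F(\beta_2)\}$. For square orthogonal $\beta_1$ and white normal errors, $\gamma^2/\sigma^2$ is the smallest eigenvalue of the efficient Fisher information for $\beta_1$, apart from its scale.

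To obtain a starting value, regress $Y$ on each $F_s$ from (2.4) and keep the best fit. We consider two ways to continue.

- *Alternating least squares.* Minimize $\|Y-AF\|$ over $F\in\mathcal F$ and over $A$ in turn. This is the algorithm of Ding and Cook (2018) with $\Sigma_1$ and $\Sigma_2$ held at the identity.
- *Gauss–Newton.* At the current fit $AF$, project the residual onto $\{HF+AF':H\in\mathbb R^{r\times p_1},\,F'\in\mathcal F\}$. Write the projection with $\mathrm{tr}(A^\dagger H)=0$, and regress $Y$ on $F+F'$.

**Theorem 3.** *Let (1.1) and (2.1) hold, with $p_1\ge2$ and $\gamma^2\ge C\kappa(\beta_1)^6\sigma^2(d+t)$. With probability at least $1-e^{-t}$, the following statements hold.*

*(a) The function $\|Y-W\|$ has a unique minimizer $\tilde W$ over $\mathcal M$, and $\|\tilde W-M\|^2\le C\sigma^2(d+t)$.*

*(b) From the starting value above, the fits of alternating least squares converge to $\tilde W$.*

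*(c) From the same starting value, each Gauss–Newton step at least halves $\|Y-W\|^2-\|Y-\tilde W\|^2$.*

The proof is in Supplement C. In this regime the global least squares fit is computable to any accuracy in polynomial time, and $\kappa(\beta_1)$ disappears from the error bound.

## 4 Unknown covariance matrices and the row envelope

The bound (3.2) involves the largest error variance. This is unsatisfactory in the setting for which envelopes were designed, where the immaterial variation is very large. We now seek accuracy in the metric of the error covariance itself.

Let $\varepsilon_i=\Sigma_1^{1/2}Z_i\Sigma_2^{1/2}$, where the $\Sigma_j$ are positive definite and all entries of $Z_1,\dots,Z_n$ are independent standard normal. The row envelope is the smallest reducing subspace of $\Sigma_1$ that contains $\mathrm{span}(\beta_1)$. Let $L$ be a semi-orthogonal basis for it, and let $\Omega_1=L^T\Sigma_1L$ be the material covariance. The algorithm below needs neither the envelope nor its dimension. It needs a number $\bar\kappa\ge\kappa(\beta_1)\kappa(\Omega_1)^{1/2}$.

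1. Set $U_1=I_r$, $U_2=I_m$ and $\zeta_1=\zeta_2=1$.
2. Apply the constrained program with $\tau=(35\bar\kappa)^2$ to the responses $U_1^{-1/2}Y_iU_2^{-1/2}$, to relative accuracy $1/(nrm)$. From its residuals $R_i$, form $V_1=\sum_iR_iR_i^T/(nm)$ and $V_2=\sum_iR_i^TR_i/(nr)$.
3. For each $j$ with $\|V_j\|_s\ge10^{-8}\max(\|V_1\|_s,\|V_2\|_s)$, put $S_j=U_j^{1/2}V_jU_j^{1/2}$, halve $\zeta_j$, and then set $U_j=S_j/\|S_j\|_s+\zeta_jI$.
4. After $k$ rounds of Steps 2 and 3, run Step 2 once more. Let $\hat W_i$ be its fitted values, transformed back to the original scale.

**Theorem 4.** *Let (1.1) hold with these errors and an arbitrary fixed design, and let $\bar\kappa\ge\kappa(\beta_1)\kappa(\Omega_1)^{1/2}$ and $t\ge1$. Suppose that*

$$n\ge C\bar\kappa^2\Big\{\frac{r(r+p_1)+m(m+p_2)}{\min(r,m)}+t\Big\},\qquad k\ge2+\log_2\{\kappa(\Sigma_1)\kappa(\Sigma_2)\}.$$

*With probability at least $1-3e^{-t}$, we have $\Sigma_j/35\preceq\|\Sigma_j\|_sU_j\preceq70\,\Sigma_j$ for $j=1,2$, and*

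$$\sum_{i=1}^n\|\Sigma_1^{-1/2}(\hat W_i-\beta_1X_i\beta_2^T)\Sigma_2^{-1/2}\|^2\le C\bar\kappa^2(d+t).$$

The proof is in Supplement D. The immaterial part of $\Sigma_1$ and the whole of $\Sigma_2$ affect only the number of rounds, and do so logarithmically. For a matrix normal sample with known mean, error bounds free of condition numbers were obtained by Franks et al. (2021) and He and Cheng (2026). Here the mean must be learned at the same time, and ordinary least squares typically leaves no residuals when $n\le p_1p_2$.

## 5 The role of the condition number

The error bound for exact least squares has no factor $\kappa(\beta_1)$. We now give evidence that some such factor is the price of efficient computation. The argument adapts the negative-spike reductions for sparse regression of Kelner et al. (2024) and Buhai et al. (2024).

Let $p_1=p$, $p_2=p^2$ and $n=\lceil p^{5/2}\rceil$. Under the null law $\mathbb Q$, we observe $2n$ independent standard normal $p_1\times p_2$ matrices $Z_i$. Under the planted law $\mathbb P$, unit vectors $a$ and $b$ are drawn independently and uniformly, and the $Z_i$ are conditioned on $a^TZ_ib=0$.

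**Conjecture 1.** *For every randomized polynomial-time test between $\mathbb Q$ and $\mathbb P$, the sum of the two error probabilities tends to one as $p\to\infty$.*

**Theorem 5.** *Let $r=p$ and $m=1$, with standard normal errors, and fix $C_1>0$ and $0<c<2$. If Conjecture 1 holds, no polynomial-time estimator has either of the following guarantees with probability at least $3/4$, for all $p$, $\beta_1$ and $\beta_2$:*

*(a) $\|\hat W-M\|^2\le C_1\kappa(\beta_1)^{1/9}d$ for every fixed design;*

*(b) $\mathrm E_0\|\hat f(X_0)-\beta_1X_0\beta_2^T\|^2\le p^{C_1}\kappa(\beta_1)^{2-c}$ for every normal predictor distribution.*

*Unconditionally, $(\mathrm E_{\mathbb P}g)^2\le\{1+o(1)\}\mathrm E_{\mathbb Q}g^2$ for all polynomials $g$ of degree $o(p^{1/2})$.*

The proof is in Supplement E. The last statement is the customary low-degree evidence for Conjecture 1, not a proof of it.

The best exponents of $\kappa$ in Theorems 1 and 2 remain undetermined. We also do not know whether the factor in (3.2) is needed when all four dimensions are equal. Our claims concern polynomial running time; we have not tuned the constants or studied numerical performance.

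# SUPPLEMENTARY MATERIALS

## A Proof of Theorem 1

We use three published results.

**(F1)** Consider sets $\{x:q(x,\theta)\ge0\}$ indexed by $\theta\in\mathbb R^k$, where $q$ is a polynomial of degree at most four in $\theta$. Their VC dimension is at most $Ck$ (Goldberg and Jerrum, 1995).

**(F2)** Under any probability measure, a class of sets of VC dimension at most $k$ has $L_1$ covering numbers at most $(C/u)^{Ck}$ at radius $u\le1$ (Haussler, 1995).

**(F3)** If $T$ is a bounded linear map from a $C^*$-algebra to a Hilbert space, then

$$\sum_s\|T(A_s)\|^2\le\|T\|^2\Big(\Big\|\sum_sA_sA_s^*\Big\|_s+\Big\|\sum_sA_s^*A_s\Big\|_s\Big).$$

This is the noncommutative little Grothendieck inequality (Haagerup, 1985; see also Pisier, 2012). It holds for real rectangular matrices under the spectral norm with an extra factor $2$. Indeed, such matrices embed as a corner of a square matrix, and complexification increases $\|T\|^2$ by a factor of at most $2$.

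**Lemma 1.** *Let $\mathcal K$ be the image of $\mathbb R^k$ under a polynomial map of degree at most four. Under (2.1), with probability at least $1-e^{-t}$,*

$$\langle\varepsilon,\Delta\rangle\le C\sigma(k+t)^{1/2}\|\Delta\|\qquad\text{for all }\Delta\in\mathcal K.$$

*Proof.* By (F1), the half-spaces $\{x:\langle x,\Delta\rangle\ge0\}$ with $\Delta\in\mathcal K$ have VC dimension at most $Ck$. The standard normal measure of the symmetric difference of two half-spaces is the angle between their normals divided by $\pi$. By (F2), the set $\{\Delta/\|\Delta\|:\Delta\in\mathcal K,\ \Delta\ne0\}$ therefore has Euclidean covering numbers at most $(C/u)^{Ck}$. Its entropy integral is at most $Ck^{1/2}$. The tail form of Dudley's inequality (Vershynin, 2018, Section 8.1) completes the proof. ∎

Since $\mathcal M+\mathcal M$ is a quadratic image of $\mathbb R^{2d}$, this proves part (c). The next lemma is the central step, and it is deterministic. Write $\omega=\omega(\varepsilon)$.

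**Lemma 2.** *Take any relaxed fit and any $N\in\mathcal M$. Put*

$$\delta^2=\|W-N\|^2+v,\qquad D_s=F_s-G_sN,\qquad J=\sum_sA_sG_s.$$

*Then*

$$W-N=\sum_sA_sD_s+(J-I)N,\qquad\sum_s\|D_s\|^2\le\delta^2,\qquad\|(J-I)N\|\le(1+\sqrt\tau)\,\delta,\tag{A.1}$$

*and*

$$\langle\varepsilon,W-N\rangle\le(1+3\sqrt\tau)\,\omega\delta.\tag{A.2}$$

*Proof.* The identity in (A.1) is immediate, and the first inequality is (2.3). By (2.2), the block row $(A_1,A_2,\dots)$ has spectral norm at most $\sqrt\tau$. Hence $\|\sum_sA_sD_s\|\le\sqrt\tau\,\delta$, which gives the second inequality. Because $(J-I)N\in\mathcal M$,

$$\langle\varepsilon,(J-I)N\rangle\le(1+\sqrt\tau)\,\omega\delta.$$

Write $N=A_0F_0$. Every $D_s$ lies in the linear space

$$\mathcal V=\{F+KF_0:\ F\in\mathcal F,\ K\in\mathbb R^{p_1\times p_1}\}.$$

Let $T(A)$ be the orthogonal projection of $A^T\varepsilon$ onto $\mathcal V$. For $D\in\mathcal V$ we have $AD\in\mathcal M+\mathcal M$, so

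$$\langle T(A),D\rangle=\langle\varepsilon,AD\rangle\le\omega\|A\|_s\|D\|.$$

Thus $\|T\|\le\omega$. By (F3) and both parts of (2.2), $\sum_s\|T(A_s)\|^2\le4\tau\omega^2$. The Cauchy–Schwarz inequality now gives

$$\Big\langle\varepsilon,\sum_sA_sD_s\Big\rangle=\sum_s\langle T(A_s),D_s\rangle\le2\sqrt\tau\,\omega\delta.$$

Adding the two bounds proves (A.2). ∎

*Proof of (a).* Fix $N=AF(B)$ with $\kappa=\kappa(A)<\infty$. Regard it as a relaxed fit with criterion $\Phi_0=\|Y-N\|^2+\lambda\kappa^2$. Let $\hat\Phi$, $\tau$ and $v$ belong to the estimator.

Pool the triples of the two fits and multiply all their matrices by $2^{-1/2}$. The result is a relaxed fit with fitted values $(\hat W+N)/2$, and with $\tau$ and $v$ replaced by $(\tau+\kappa^2)/2$ and $v/2+\|\hat W-N\|^2/4$. Its criterion is

$$(\hat\Phi+\Phi_0)/2-\|\hat W-N\|^2/8,$$

and this is at least $\hat\Phi-\lambda/4$. Hence $\hat\Phi+\|\hat W-N\|^2/4\le\Phi_0+\lambda/2$. Substituting $Y=M+\varepsilon$ and using (A.2),

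$$\|\hat W-M\|^2+\delta^2/4+\lambda\tau\le\|N-M\|^2+2(1+3\sqrt\tau)\omega\delta+\lambda\kappa^2+\lambda/2.$$

We have

$$2(1+3\sqrt\tau)\omega\delta\le\delta^2/8+80\omega^2(1+\tau)\le\delta^2/8+\lambda(1+\tau)/2.$$

Since $\kappa\ge1$, it follows that

$$\|\hat W-M\|^2+\delta^2/8+\lambda\tau/2\le\|N-M\|^2+2\lambda\kappa^2.$$

This proves (a). When the model holds, taking $N=M$ also gives

$$\delta^2\le16\lambda\,\kappa(\beta_1)^2,\qquad\tau\le4\,\kappa(\beta_1)^2.\tag{A.3}$$

*Proof of (b).* Use the same pooling, with $\tau=\bar\kappa^2$ for both fits. It gives

$$\|\hat W-M\|^2+\delta^2/4\le\|N-M\|^2+8\bar\kappa\omega\delta+2\alpha.$$

Finally, $8\bar\kappa\omega\delta\le\delta^2/4+64\bar\kappa^2\omega^2$. ∎

## B Proof of Theorem 2

We use the small-ball method of Koltchinskii and Mendelson (2015). For $U$ of rank at most two, the Paley–Zygmund inequality gives

$$\Pr\{\langle X,U\rangle^2\ge\tfrac12\mathrm E\langle X,U\rangle^2\}\ge1/(4\psi).$$

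By (F1), the sets $\{x:\langle x,U\rangle^2\ge u\}$ have VC dimension at most $C(p_1+p_2)$. The uniform law of large numbers for VC classes then shows that, with probability at least $1-e^{-t}$, all their empirical frequencies are within $1/(8\psi)$ of their probabilities. On this event,

$$\mathrm E\langle X,U\rangle^2\le\frac{16\psi}n\sum_{i=1}^n\langle X_i,U\rangle^2\qquad\text{whenever }\mathrm{rank}(U)\le2.\tag{B.1}$$

Put $D_s(X)=XB_s^T-G_s\beta_1X\beta_2^T$. As in (A.1),

$$\hat f(X)-\beta_1X\beta_2^T=\sum_sA_sD_s(X)+(J-I)\beta_1X\beta_2^T.$$

Each entry of $D_s(X)$ and of $(J-I)\beta_1X\beta_2^T$ has the form $\langle X,U\rangle$ with $\mathrm{rank}(U)\le2$. Apply (B.1) entry by entry, and then use (2.2) and (A.1) with $N=M$. This gives

$$\mathrm E_0\|\hat f(X_0)-\beta_1X_0\beta_2^T\|^2\le\frac{32\psi}n\{\tau+(1+\sqrt\tau)^2\}\delta^2.$$

The result follows from Theorem 1(c) and (A.3). ∎

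## C Proof of Theorem 3

Work on the event $160\omega^2\le\lambda$. Write $p=p_1$, $\kappa=\kappa(\beta_1)=\|\beta_1\|_s$, $F_0=F(\beta_2)$ and $\rho=65\kappa^2\sqrt\lambda$. By assumption, $\kappa\rho/\gamma$ is below any absolute constant that we need.

For a square matrix $K$, let $K^\circ$ be its traceless part. For $F\in\mathcal F$,

$$\mathrm{dist}(KF,\mathcal F)\ge\gamma(F)\|K^\circ\|,\qquad\sigma_p(F)\ge\gamma(F).\tag{C.1}$$

The first inequality restates the definition of $\gamma(F)$. For the second, take $F'=0$ and $H=uw^T$, with $u$ and $w$ orthogonal unit vectors.

**Step 1: the starting value.** Apply Lemma 2 with $N=M$. By (A.3), $\sqrt\tau\le2\kappa$ and $\delta\le4\kappa\sqrt\lambda\le\gamma/16$. Write $G_s\beta_1=g_sI+H_s$ with $H_s$ traceless. Then (C.1) and (A.1) give

$$\|H_s\|\le\|D_s\|/\gamma,\qquad\|J\beta_1-\beta_1\|\le3\kappa\delta/\gamma\le\kappa/2.$$

Therefore

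$$\kappa/2\le\Big\|\sum_sA_sG_s\beta_1\Big\|_s\le2\kappa\Big\{\Big(\sum_sg_s^2\Big)^{1/2}+\delta/\gamma\Big\},$$

so $\sum_sg_s^2\ge1/64$. Since $\sum_s\|D_s\|^2\le\delta^2$, some index $s$ has $g_s\ne0$ and $\|D_s\|\le8\delta|g_s|$.

For this index, $\|H_s\|\le|g_s|/2$. The matrix $A=\beta_1(G_s\beta_1)^{-1}$ then exists and has $\|A\|_s\le2\kappa/|g_s|$, and

$$\|AF_s-M\|=\|AD_s\|\le16\kappa\delta\le64\kappa^2\sqrt\lambda.$$

If $W\in\mathcal M$ fits $Y$ at least as well as $AF_s$, expanding the squares gives $\|W-M\|\le\|AF_s-M\|+2\omega\le\rho$. So the starting value, and every fit at least as good, lies in

$$\mathcal N=\{W\in\mathcal M:\ \|W-M\|\le\rho\}.$$

**Step 2: nearby fits have nearby factors.** Suppose $W_1=A_1F_1$ satisfies

$$\sigma_p(A_1)\ge3/4,\qquad\|A_1\|_s\le2\kappa,\qquad\gamma(F_1)\ge\gamma/4.\tag{C.2}$$

Let $W_2=A_2F_2\in\mathcal M$, $\Delta=W_2-W_1$ and $\eta=\|\Delta\|/\gamma\le1/64$. We claim that, after a scalar rescaling of $(A_2,F_2)$,

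$$\|A_2-A_1\|\le132\kappa\eta.\tag{C.3}$$

Since $\sigma_p(W_1)>\|\Delta\|$, the matrix $A_2$ has full column rank. First scale it so that $\sigma_p(A_2)=1$, and write $K=A_2^\dagger A_1=gI+K^\circ$. Then

$$A_2^\dagger\Delta=F_2-KF_1,\qquad(I-A_2A_2^\dagger)\Delta=(A_2K-A_1)F_1.\tag{C.4}$$

By (C.1), $\|K^\circ\|\le4\eta$ and $\|A_2K-A_1\|\le4\eta$. Thus $\|K\|_s\ge\sigma_p(A_2K)\ge1/4$, which gives $|g|\ge1/8$ and $\|K^{-1}\|_s\le16$. Now

$$gA_2-A_1=(A_2K-A_1)-(A_2K)K^{-1}K^\circ,$$

and $\|A_2K\|_s\le\|A_1\|_s\le2\kappa$. Replacing $A_2$ by $gA_2$ proves (C.3).

Apply this with $W_1=M$. Any factorization $AF$ of a point $W\in\mathcal N$ can be rescaled so that $\|A-\beta_1\|\le1/4$. Then $F=KF_0+A^\dagger(W-M)$, where $K=A^\dagger\beta_1$ satisfies $\|K-I\|_s\le1/3$. For traceless $H$ of unit norm,

$$\mathrm{dist}(HF,\mathcal F)\ge\gamma\|(HK)^\circ\|-4\rho/3\ge2\gamma/3-4\rho/3\ge\gamma/4.$$

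Hence every factorization of a point of $\mathcal N$ can be rescaled to satisfy (C.2). These factors are bounded, so $\mathcal N$ is compact and a least squares fit $\tilde W$ exists.

**Step 3: there is one stationary point in $\mathcal N$.** Let $W_1=A_1F_1\in\mathcal N$ satisfy (C.2), and put $R=Y-W_1$. Let $T$ be the projection of $R$ onto the tangent space $\mathcal T=\{HF_1+A_1F'\}$, which is contained in $\mathcal M+\mathcal M$. Since $R=\varepsilon+(M-W_1)$,

$$\|T\|\le\omega+\rho\le2\rho,\qquad|\langle R-T,S\rangle|\le4\rho\|S\|\quad\text{for }S\in\mathcal M+\mathcal M.\tag{C.5}$$

Take $W_2\in\mathcal N$, scaled as in (C.3), and put $D=A_2^\dagger\Delta$. Then $\|D\|\le2\|\Delta\|$. The identities (C.4) hold at any scaling, and they give

$$\Delta=\{A_1D+(A_2K-A_1)F_1\}+S,\qquad S=(A_2-A_1)D.$$

The term in braces lies in $\mathcal T$. Also $S\in\mathcal M+\mathcal M$ and $\|S\|\le264\kappa\|\Delta\|^2/\gamma$. Thus $\langle R,\Delta\rangle=\langle T,\Delta\rangle+\langle R-T,S\rangle$, and (C.5) yields

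$$\|Y-W_2\|^2\ge\|R\|^2-2\|T\|\|\Delta\|+\tfrac34\|\Delta\|^2\ge\|R\|^2-\tfrac43\|T\|^2.\tag{C.6}$$

A point of $\mathcal N$ with $T=0$ is therefore the unique global minimizer. The fit $\tilde W$ is such a point, and $\|\tilde W-M\|\le2\omega$. This proves (a).

**Step 4: the two iterations.** Both iterations are unaffected by rescaling the factors.

Each half-step of alternating least squares projects $Y$ onto a subspace containing the previous fit. The fits $W^{(j)}$ therefore stay in $\mathcal N$, and $\sum_j\|W^{(j+1)}-W^{(j)}\|^2<\infty$. If $W^{(j)}=AF$ follows an update of $A$, then

$$(Y-W^{(j)})F^T=0,\qquad Y-W^{(j+1)}\perp A\mathcal F.$$

Rescale as in Step 2 and pass to a convergent subsequence. Its limit has $T=0$ and so equals $\tilde W$. Monotonicity, together with (C.6) at $W_1=\tilde W$, gives convergence of the whole sequence. This proves (b).

For a Gauss–Newton step from $W_1$, write $T=HF_1+A_1F'$ with $\mathrm{tr}(A_1^\dagger H)=0$. Applying (C.1) to $A_1^\dagger T$ and to $(I-A_1A_1^\dagger)T$ gives

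$$\|A_1^\dagger H\|\le C\|T\|/\gamma\le1/2,\qquad\|H\|\le C\kappa\|T\|/\gamma.$$

Put $H'=H(I-A_1^\dagger H)^{-1}$. Since $F_1+F'=(I-A_1^\dagger H)F_1+A_1^\dagger T$,

$$(A_1+H')(F_1+F')=W_1+T+S,\qquad S=H'A_1^\dagger T.$$

Here $S\in\mathcal M+\mathcal M$ and $\|S\|\le C\kappa\|T\|^2/\gamma$. By (C.5),

$$\|R-T-S\|^2\le\|R\|^2-\tfrac34\|T\|^2.$$

Regressing $Y$ on $F_1+F'$ does at least as well. By (C.6), the excess sum of squares before the step is at most $\tfrac43\|T\|^2$. The step therefore removes at least $9/16$ of it, which proves (c). ∎

## D Proof of Theorem 4

The weights depend on the data, so we need bounds that hold for all weights at once.

**Lemma 3.** *Let $n\ge C(r+m+t)$. With probability at least $1-2e^{-t}$, the following hold for all $\Lambda_1\in\mathbb R^{r\times r}$ and $\Lambda_2\in\mathbb R^{m\times m}$, where $e_i=\Lambda_1Z_i\Lambda_2^T$ and $e=(e_1,\dots,e_n)$:*

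$$\omega(e)^2\le C\big\{(r+p_1)\|\Lambda_1\|^2\|\Lambda_2\|_s^2+(m+p_2)\|\Lambda_1\|_s^2\|\Lambda_2\|^2+t\|\Lambda_1\|_s^2\|\Lambda_2\|_s^2\big\},\tag{D.1}$$

$$\tfrac12n\|\Lambda_2\|^2\Lambda_1\Lambda_1^T\preceq\sum_ie_ie_i^T\preceq2n\|\Lambda_2\|^2\Lambda_1\Lambda_1^T,\tag{D.2}$$

*and the analogue of (D.2) for $\sum_ie_i^Te_i$.*

*Proof.* Let $\mathcal K_{ab}$ consist of the sums of two matrices $AF(B)$ with $\mathrm{rank}(A)\le a$ and $\mathrm{rank}(B)\le b$. It is a quartic image of a space of dimension $2a(r+p_1)+2b(m+p_2)$. Apply Lemma 1 to $Z=(Z_1,\dots,Z_n)$ with $t+a+b$ in place of $t$, and take a union bound. With probability at least $1-e^{-t}$, we have $\langle Z,\Delta\rangle\le w_{ab}\|\Delta\|$ on every $\mathcal K_{ab}$, where

$$w_{ab}^2=C\{a(r+p_1)+b(m+p_2)+t\}.$$

By homogeneity take $\|\Lambda_1\|_s=\|\Lambda_2\|_s=1$. Let $\Lambda_{1j}$ be the part of the singular value decomposition of $\Lambda_1$ with singular values in $(2^{-j-1},2^{-j}]$. Let $a_j$ be its rank and $\Pi_{1j}$ the projection onto its column space. Define $\Lambda_{2l}$, $b_l$ and $\Pi_{2l}$ likewise.

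For $\Delta\in\mathcal M+\mathcal M$, the array $(\Lambda_{1j}^T\Delta_i\Lambda_{2l})_i$ lies in $\mathcal K_{a_jb_l}$. Hence

$$\langle e,\Delta\rangle\le\sum_{j,l}2^{-j-l}w_{a_jb_l}\Big(\sum_i\|\Pi_{1j}\Delta_i\Pi_{2l}\|^2\Big)^{1/2}\le\Big(\sum_{j,l}4^{-j-l}w_{a_jb_l}^2\Big)^{1/2}\|\Delta\|.$$

Since $\sum_j4^{-j}a_j\le4\|\Lambda_1\|^2$ and $\sum_l4^{-l}b_l\le4\|\Lambda_2\|^2$, this proves (D.1).

Next, $n^{-1}\sum_i(u^TZ_iw)^2-\|u\|^2\|w\|^2$ is a quadratic form in each of $u$ and $w$. Its largest absolute value over unit vectors is at most four times that over $1/4$-nets of the two spheres. The chi-square tail bound and a union bound over $9^{r+m}$ pairs show that it is at most $1/2$, with probability at least $1-e^{-t}$. Summing over the columns $w$ of $\Lambda_2^T$ gives (D.2), and the analogue follows in the same way. ∎

The algorithm is equivariant under scalar multiplication of $Y$, so assume $\|\Sigma_1\|_s=\|\Sigma_2\|_s=1$. Work on the event of Lemma 3, intersected with $\omega(Z)^2\le C(d+t)$. We prove by induction on the rounds that

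$$(\Sigma_j+\zeta_jI)/35\preceq U_j\preceq35(\Sigma_j+\zeta_jI),\qquad j=1,2.\tag{D.3}$$

This holds initially. Assume that it holds at the start of a round.

**The weighted mean is feasible.** Write $\beta_1=L\eta_1$. Because the envelope reduces $\Sigma_1$,

$$\beta_1^T(\Sigma_1+\zeta_1I)^{-1}\beta_1=\eta_1^T(\Omega_1+\zeta_1I)^{-1}\eta_1.$$

The right side has condition number at most $\bar\kappa^2$. So $\kappa(U_1^{-1/2}\beta_1)\le35\bar\kappa$, and Theorem 1(b) applies with no approximation error.

**The residuals track the errors.** The weighted errors are the $e_i$ of Lemma 3 with $\Lambda_j=U_j^{-1/2}\Sigma_j^{1/2}$. Put $P_j=\Lambda_j\Lambda_j^T$. By (D.3), $1/70\le\|P_j\|_s\le35$. Define

$$x_1=\mathrm{tr}(P_2)/m,\qquad x_2=\mathrm{tr}(P_1)/r,\qquad x=\max(x_1,x_2).$$

Then $x\le35$ and $x\min(r,m)\ge1/70$.

The optimization error is at most $\|e\|^2/(nrm)$, which is bounded by a constant by (D.2). By Theorem 1(b) and (D.1), the error $\Delta$ of the weighted fit satisfies

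$$\|\Delta\|^2\le C\bar\kappa^2\big[\{r(r+p_1)+m(m+p_2)\}x+t\big]\le\theta\,n\min(r,m)\,x.$$

The sample size condition makes $\theta$ as small an absolute constant as we wish. The residuals are $e_i-\Delta_i$, so (D.2) gives

$$\tfrac14x_jP_j-\theta xI\preceq V_j\preceq4x_jP_j+2\theta xI.\tag{D.4}$$

In particular,

$$x_j/280-\theta x\le\|V_j\|_s\le140x_j+2\theta x,\qquad x/300\le\max_j\|V_j\|_s\le141x.\tag{D.5}$$

**An update preserves (D.3).** If side $j$ is updated, (D.5) shows that $x_j/x$ exceeds a positive absolute constant. For small $\theta$ we then have $2\theta x/x_j\le1/700$. Multiplying (D.4) by $U_j^{1/2}$ on both sides and using (D.3),

$$\Sigma_j/5-\zeta_jI/20\preceq S_j/x_j\preceq4.05\,\Sigma_j+\zeta_jI/20,$$

where $\zeta_j\le1$ is the value before halving. Thus $1/7\le\|S_j\|_s/x_j\le5$. Since $S_j\succeq0$, the new matrix $S_j/\|S_j\|_s+\zeta_jI/2$ lies between $(\Sigma_j+\zeta_jI/2)/25$ and $29(\Sigma_j+\zeta_jI/2)$. This completes the induction.

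**Progress.** Call side $j$ finished once $\zeta_j$ is at most the smallest eigenvalue of $\Sigma_j$. This takes $\lceil\log_2\kappa(\Sigma_j)\rceil$ updates. At least one side is updated in every round.

If side 2 is finished, then $P_2\succeq I/70$ and $x_1\ge x/2450$. By (D.5), for small $\theta$,

$$\|V_1\|_s\ge x/700000\ge10^{-8}\max_j\|V_j\|_s,$$

so side 1 is updated. The same holds with the sides exchanged. Every round therefore updates an unfinished side until both are finished. After $k$ rounds, (D.3) gives $\Sigma_j/35\preceq U_j\preceq70\Sigma_j$.

**The final fit.** The cone $\mathcal M+\mathcal M$ is preserved by the maps $\Delta_i\mapsto\Lambda_1^T\Delta_i\Lambda_2$. Hence $\omega(e)\le\|\Lambda_1\|_s\|\Lambda_2\|_s\,\omega(Z)\le35\,\omega(Z)$. Theorem 1(b) gives $\|\Delta\|^2\le C\bar\kappa^2(d+t)$. Changing the weights from $U_j$ to $\Sigma_j$ costs a factor of at most $70^2$. ∎

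## E Proof of Theorem 5

Given $Z_1,\dots,Z_{2n}$ and a number $\ell\ge1$, generate independent $y_i\sim N(0,1)$ and $\varepsilon_i\sim N(0,I_p)$. Form $X_i$ by adding $y_i$ to the $(1,1)$ entry of $Z_i$, and form $Y_i$ by adding $\ell y_i$ to the first entry of $\varepsilon_i$. Run the estimator on the first $n$ pairs.

Under $\mathbb P$ we have $a^TX_ib=a_1b_1y_i$. Complete $a$ to an orthogonal matrix $(a,V)$, and set

$$\kappa=\ell p^4,\qquad\beta_1=\frac\ell{a_1b_1}\,(a,\ \kappa^{-1}V)^T,\qquad\beta_2=b^T.$$

Then $\kappa(\beta_1)=\kappa$, and the first entry of $\beta_1X_i\beta_2^T$ is $\ell y_i$. The remaining entries have total squared norm

$$p^{-8}(a_1b_1)^{-2}\sum_{i\le n}\|V^TX_ib\|^2=O_P(p^{-8}\cdot p^3\cdot np)=o_P(1).$$

So, jointly with $a$, $b$ and the $y_i$, the constructed data are within $o(1)$ in total variation of data from model (1.1). Given $a$ and $b$, the $X_i$ are independent and identically distributed normal matrices.

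For (a), take $\ell=1$. Let $\hat W_{i1}$ be the first entry of the $i$th fitted value, and decide for $\mathbb P$ when $\sum_{i\le n}(\hat W_{i1}-y_i)^2\le n/4$. Since $\kappa^{1/9}d=2p^{22/9}=o(n)$, this occurs with probability at least $3/4-o(1)$ under $\mathbb P$. Under $\mathbb Q$, given the estimator's input, the $y_i$ are independent normal with variance $1/3$. The sum is then stochastically at least $\chi_n^2/3$, and the event has probability $o(1)$. This contradicts Conjecture 1.

For (b), take $\ell=p^{(C_1+9)/c}$, so that $p^{C_1}\kappa^{2-c}=o(\ell^2)$. Decide for $\mathbb P$ when

$$\sum_{i>n}\{\hat f(X_i)_1-\ell y_i\}^2\le n\ell^2/4.$$

By Markov's inequality, this has probability at least $3/4-o(1)$ under $\mathbb P$. Under $\mathbb Q$, given the training data and the held-out $X_i$, the held-out $y_i$ are independent normal with variance $1/2$. The probability is then $o(1)$, again a contradiction.

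The last assertion follows the Hermite calculation of Bandeira et al. (2020). Let $h_j$ be the orthonormal Hermite polynomials. Consider a standard normal vector $z$ conditioned on $\langle w,z\rangle=0$, where $\|w\|=1$. Its Hermite components are $h_{2k}(0)\,h_{2k}(\langle w,z\rangle)$, and $\sum_kh_{2k}(0)^2u^k=(1-u)^{-1/2}$.

Let $(a',b')$ be an independent copy of $(a,b)$. For $2n$ observations, the supremum of $(\mathrm E_{\mathbb P}g)^2/\mathrm E_{\mathbb Q}g^2$ over polynomials of degree at most $q$ therefore equals

$$\sum_{k\le q/2}\binom{n+k-1}k\,\mathrm E\{\langle a,a'\rangle\langle b,b'\rangle\}^{2k}.$$

The expectation is at most $\{(2k-1)!!\}^2/p^{3k}\le2^kk!\,k^k/p^{3k}$, and the binomial coefficient is at most $(n+k)^k/k!$. The sum is thus at most $\sum_{k\ge0}\{(n+q)q/p^3\}^k$, which is $1+o(1)$ when $q=o(p^{1/2})$. ∎
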